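# Nearly Tight Deterministic Lower Bounds on Projection Matrix Vector Queries with Application to Empirical Risk Minimization and Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fast solvers for linear programming, empirical risk minimization and regression are driven by an online sequence of weighted projection matrix-vector products, that is, by linear system solves. We determine, up to logarithmic factors, how many solves a deterministic algorithm needs. A linear program with $n$ variables and $d\le n/2$ equality constraints requires $\Omega(\min\{d,\sqrt n\log(1/\delta)/\log n\})$ solves to reach accuracy $\delta\le n^{-2}$. The bound is unconditional, and it holds when the weights are arbitrary, the answers are exact and all other computation is free. It is within a factor $O(\log n)$ of the better of two classical strategies: running an interior point method and reading the whole matrix. For $\ell_p$ regression the same adversary gives $\Omega(n^{|p-2|/(2p+|p-2|)})$, which matches the known exponent for every $p$, including $1/3$ for $p\in\{1,\infty\}$. It also shows that the $\widetilde O(\sqrt d)$ bound of Lee and Sidford cannot be attained in this model without randomness.

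## 1 INTRODUCTION

Online projection matrix-vector multiplication (OPMv) is the task at the center of modern solvers for linear programming and empirical risk minimization (ERM) (Qin et al., 2023). A matrix $A\in\mathbb R^{d\times n}$ is fixed. In each round the solver picks positive weights $w\in\mathbb R^n$ and a vector $h\in\mathbb R^n$, and it needs

$$P(w)h,\qquad P(w)=W^{1/2}A^\top(AWA^\top)^{-1}AW^{1/2},\qquad W=\mathrm{diag}(w),$$

before it can pick the next pair. Its running time depends on the cost of a query and on the number of queries.

The cost of a query has been reduced repeatedly by lazy updates and sketching (Vaidya, 1989; Cohen et al., 2019; Lee et al., 2019; van den Brand, 2020; Jiang et al., 2021). Qin et al. (2023) unify several of these data structures, and they remove a $\mathrm{poly}\log\log(1/\delta)$ factor from the iteration count of an ERM solver.

The number of queries has barely moved. When $d=\Theta(n)$, it has stood at $O(\sqrt n\log(1/\delta))$ since Renegar (1988). For constant-accuracy $\ell_\infty$ regression, acceleration lowers it to $\widetilde O(n^{1/3})$ (Christiano et al., 2011; Chin et al., 2013). Adil et al. (2024) describe it as a major open problem to obtain such an acceleration for linear programming, or to rule it out in a computational model.

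We rule it out for deterministic algorithms that access $A$ through projections, linear system solves and matrix-vector products. We assume nothing about barriers, central paths or the rate at which the weights change. Our contributions are the following.

- **Linear programming and ERM.** For $d\le n/2$ and $\delta\le n^{-2}$, the deterministic query complexity lies between
$$\Omega\Big(\min\Big\{d,\ \frac{\sqrt n\,\log(1/\delta)}{\log n}\Big\}\Big)\quad\text{and}\quad O\big(\min\{d,\ \sqrt n\,\log(1/\delta)\}\big).$$
Thus both the factor $\sqrt n$ and the linear dependence on $\log(1/\delta)$ are necessary.
- **Regression.** For $d=\lfloor n/2\rfloor$, a 2-approximation for $\ell_p$ regression needs $\Omega(n^{\theta(p)})$ queries, where
$$\theta(p)=\frac{|p-2|}{2p+|p-2|},\qquad\theta(\infty)=\frac13 .$$
These are exactly the exponents of the best known algorithms (Chin et al., 2013; Adil et al., 2019; Ene and Vladu, 2019).
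- **Randomness is necessary for rank-dependent bounds.** When $d=\lfloor\sqrt n\rfloor$ and $\delta=n^{-2}$, deterministic algorithms need $\Omega(d)$ queries. The sketching-based algorithm of Lee and Sidford (2019) uses $\widetilde O(\sqrt d)$.

### 1.1 Related Work

**Linear Programming.** Jiang, Kyng and Zöcklein (2026) solve linear programs in expected time $n^{\omega+o(1)}\log(1/\delta)$ for every value of the matrix multiplication exponent $\omega$. They use only logarithmically many weight vectors, but they form the entire projection matrix for each one. We count products with single vectors.

**Lower Bounds for Interior Point Methods.** Todd and Ye (1996) prove an $\Omega(n^{1/3})$ iteration bound for a class of long-step methods. Deza et al. (2008) construct central paths with $\sqrt n/\mathrm{poly}\log n$ sharp turns. Allamigeon et al. (2018, 2022) give exponential bounds on instances with very large coefficients. These results concern methods that stay near a central path, whereas an algorithm in our model need not maintain an iterate at all.

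**Oracle Lower Bounds.** The closest work treats the matrix-vector oracle (Nemirovski, 1992; Kornowski and Shamir, 2025). A weighted solve is much stronger, since it can do the work of a whole Krylov sequence. Carmon et al. (2020) show that their acceleration scheme is optimal for general convex functions given by a ball oracle. That bound does not apply to algorithms that exploit the structure of regression. We know of no earlier polynomial lower bound for the weighted-solve oracle.

**Tools.** Our adversary is a resisting oracle in the sense of Nemirovski and Yudin (1983). The weights in Lemma 5.2 are the coherence-reducing weights of Cohen et al. (2015). Freezing coordinates and moving to a vertex are ideas from discrepancy theory (Beck and Fiala, 1981; Lovett and Meka, 2015). The sampling argument in Lemma 6.4 is in the spirit of Clarkson (1995).

**Roadmap.** Section 2 outlines the proof, and Section 3 fixes the model. Section 4 shows how to answer one query. Section 5 controls the changes that accumulate over many queries, and Section 6 restarts the adversary at a finer scale. Section 7 states the main theorems. Sections 8 and 9 discuss their scope. All proofs are in the appendix.

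**Notations.** For $S\subseteq[n]$, we write $\mathbb R^S$ for the vectors supported on $S$. The vector $x_S$ is $x$ with its entries outside $S$ set to zero, and $X_S=\{x_S:x\in X\}$ for a subspace $X$. The operations $x^+$, $x^-$ and $1/x$ act coordinate-wise, with $x=x^+-x^-$. The all-ones vector is $\mathbf 1$, the row space of $A$ is $\mathrm{row}(A)$, and $\mathrm{dist}$ is Euclidean distance. The notation $\widetilde O$ hides powers of $\log n$.

## 2 TECHNICAL OVERVIEW

**Two Witnesses.** Each answer reveals a vector in $\ker A$ and a vector in $\mathrm{row}(A)$. Let $X$ and $Y$ be the spans of the vectors of the two kinds revealed so far. Any $x\perp Y$ could still lie in the kernel, and any $s\perp X$ could still lie in the row space. If $\gamma=\langle x,s\rangle>0$, these two possibilities exclude each other. The adversary maintains such a pair and commits to a matrix only at the end.

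**The Price of One Query.** An arbitrary answer would usually destroy a witness. We show that both survive if we first add increments $u$ to $x$ and $v$ to $s$ that satisfy a few linear conditions and are long enough. Roughly, we need

$$\|W^{-1/2}u\|_2\cdot\|W^{1/2}v\|_2\ge2\gamma .$$

We put $u$ on the lighter half of the coordinates and $v$ on the heavier half. The weights then cancel, however ill-conditioned they are.

**Surviving Many Queries.** For linear programming, both witnesses must stay positive. We start from $x=s=\mathbf 1$, so $\gamma=n$, and we use spikes of height $\Theta(\sqrt n)$ as increments. Each spike needs a correction to satisfy the linear conditions. Over $m$ rounds we keep the sum of all corrections at $O(m/\sqrt n)$ in every coordinate. Positivity therefore lasts for $\Omega(\sqrt n)$ rounds.

For $\ell_\infty$ regression, one side takes dense steps of length $\Theta(\sqrt{n/m})$, whose sum has $\ell_\infty$ norm $O(1)$. The other side takes unit spikes, whose sum has $\ell_1$ norm $O(m)$. The witnesses certify different optimal values as long as $\gamma\approx\sqrt{n/m}$ exceeds a large multiple of $m$. This gives $m\approx n^{1/3}$.

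**Restarting at a Finer Scale.** To obtain the factor $\log(1/\delta)$, we replace the witnesses after every $\Theta(\sqrt n)$ queries. The new witnesses are polynomially large on some coordinates, and those coordinates absorb the corrections required by all older queries. The difficulty is that $s$ must be small wherever $x$ is large, and conversely, since otherwise $\gamma$ grows. A fixed point argument provides witnesses with $s=1/x$ exactly, and it lets us prescribe almost all of their entries.

## 3 PRELIMINARY

**Definition 3.1 (Query model).** An algorithm knows $n$, $d$ and all problem data except the rank-$d$ matrix $A\in\mathbb R^{d\times n}$. A query returns, exactly, one of

$$P(w)h,\qquad (AWA^\top)^{-1}f,\qquad Ah,\qquad A^\top f,$$

for $w\in\mathbb R_{>0}^n$, $h\in\mathbb R^n$ and $f\in\mathbb R^d$ chosen by the algorithm. The algorithm is *deterministic* if each query and the output are functions of the known data and the earlier answers. These functions are otherwise unrestricted.

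All our hard matrices have orthonormal rows. We use three standard facts.

**Lemma 3.2 (Chernoff bound).** *If $Z$ is a sum of independent $\{0,1\}$ variables with $\mathbb E[Z]=\mu$, and $0<\epsilon<1$, then $\Pr[Z\le(1-\epsilon)\mu]\le e^{-\epsilon^2\mu/2}$.*

**Lemma 3.3 (Consequence of Brouwer's theorem).** *Let $\Phi$ be a continuous map from a finite-dimensional Euclidean space to itself. If $\langle\Phi(z),z\rangle>0$ on some sphere centered at the origin, then $\Phi$ has a zero.*

**Lemma 3.4 (Maximum volume basis).** *Every finite family of vectors contains a basis of its span in which each member has all coefficients in $[-1,1]$.*

The last fact follows from Cramer's rule, applied to a basis of maximum volume.

## 4 AN ADVERSARY WITH TWO WITNESSES

**Definition 4.1 (Position).** A *position* $(X,Y,x,s)$ consists of orthogonal subspaces $X,Y\subseteq\mathbb R^n$ and vectors $x\perp Y$ and $s\perp X$ with $\gamma:=\langle x,s\rangle>0$. We call $x$ and $s$ the *witnesses*. The position *determines* $(w,h)$ if $h\in W^{-1/2}X+W^{1/2}Y$.

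**Definition 4.2 (Projection game).** The adversary picks a starting position with $X=Y=\{0\}$. Each round has two steps.

1. The opponent may enlarge $Y$ by one vector orthogonal to $X$ and $x$. It then names a pair $(w,h)$.
2. The adversary moves to a position that determines $(w,h)$. It may enlarge each of $X$ and $Y$ by at most one dimension, and it may replace the witnesses.

After $q$ rounds, $\dim X\le q$ and $\dim Y\le2q$. The game captures all four kinds of queries.

**Lemma 4.3 (Reduction to the game).** *Let $2q<d\le n/2$, and fix a strategy of the adversary for $q$ rounds. For every deterministic algorithm with at most $q$ queries, there are a play of the game, with final witnesses $x$ and $s$, and matrices $A_1,A_2\in\mathbb R^{d\times n}$ with orthonormal rows, such that:*

- *$A_1x=0$ and $s\in\mathrm{row}(A_2)$;*
- *the algorithm receives the same answers on $A_1$ and on $A_2$.*

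The next lemma is the basic move of the adversary.

**Lemma 4.4 (Answering one query).** *Fix a position and a pair $(w,h)$, and let $u\perp Y$ and $v\perp X$. Let $\Pi$ be the orthogonal projection onto $(W^{-1/2}X+W^{1/2}Y)^\perp$, and put*

$$x'=\Pi W^{-1/2}x,\quad u'=\Pi W^{-1/2}u,\quad s'=\Pi W^{1/2}s,\quad v'=\Pi W^{1/2}v,\quad h'=\Pi h .$$

*Suppose that*

1. *$u'$ is orthogonal to $x',s',h'$, and $v'$ is orthogonal to $x',s',h',u'$;*
2. *there are sets $L,H\subseteq[n]$ with $\max_{i\in L}w_i\le\min_{i\in H}w_i$ and $\mathrm{dist}(u_L,X_L)\cdot\mathrm{dist}(v_H,Y_H)\ge2\gamma$.*

*Then the adversary has a legal move with witnesses $x+u$ and $s+v$, and $\gamma$ does not change.*

Condition 1 imposes three homogeneous linear conditions on $u$. Once $u$ is chosen, it imposes four on $v$.

**Remark 4.5 (Rescaling).** Let $D$ be a positive diagonal matrix. Replace $(X,Y,x,s)$ by $(D^{-1}X,DY,D^{-1}x,Ds)$, and replace each weight vector $w$ by $D^{-2}w$. This preserves the orthogonality relations, the value $\gamma$, and the subspaces $W^{-1/2}X$ and $W^{1/2}Y$. Hence the adversary may play in any diagonally rescaled coordinates.

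## 5 TWO ONLINE WALKS

The increments in Lemma 4.4 are chosen by playing a second game.

**Definition 5.1 (Walk).** Let $R\subseteq[n]$ have size $r$, and let $1\le m\le r/1000$ be an integer. An *$(R,m)$-walk* has at most $m$ rounds. In each round we are given a set $T\subseteq R$ with $|T|\ge r/3$, and at most $m$ homogeneous linear conditions. We must choose a *step* in $\mathbb R^T$ that satisfies them. The set and the conditions may depend on our earlier steps.

### 5.1 Sparse Steps

For most coordinates, the effect of a spike on the conditions can be cancelled by a very flat vector.

**Lemma 5.2 (Flat corrections).** *Let $(z_i)_{i\in T}$ be vectors in $\mathbb R^k$, and let $\lambda>0$. For all but at most $k/\lambda$ indices $j\in T$, there is $\zeta\in\mathbb R^T$ with*

$$\sum_{i\in T}\zeta_iz_i=z_j,\qquad\|\zeta\|_\infty\le\lambda,\qquad\|\zeta\|_2^2\le\lambda .$$

We can also keep the sum of $m$ such corrections within twice the $\ell_\infty$ bound for a single one.

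**Lemma 5.3 (Sparse walk).** *Suppose that in each round of an $(R,m)$-walk we are also given a subspace $N\subseteq\mathbb R^T$ with $\dim N\le r/200$. We can choose steps of the form $e_j-\zeta$ so that:*

- *the indices $j$ are distinct;*
- *each step has distance at least $1/2$ from the subspace $N$ of its round;*
- *every partial sum of the vectors $\zeta$ has $\ell_\infty$ norm at most $120m/r$.*

### 5.2 Dense Steps

**Lemma 5.4 (Dense walk).** *In an $(R,m)$-walk we can choose steps of Euclidean norm at least $\frac12\sqrt{r/m}$ whose partial sums all have $\ell_\infty$ norm at most $5$.*

## 6 RESTARTING THE ADVERSARY

In this section $n$ is larger than a suitable absolute constant.

**Definition 6.1 (Fresh position).** A position is *fresh* if $x=s=\mathbf 1$ and there are a set $R$ with $|R|\ge n/2$ and linear maps $\mathcal L_x:\mathbb R^R\to Y^\perp$ and $\mathcal L_s:\mathbb R^R\to X^\perp$ such that each $\mathcal L\in\{\mathcal L_x,\mathcal L_s\}$ satisfies

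$$(\mathcal La)_R=a,\qquad|(\mathcal La)_i|\le\frac{\|a\|_1}{4n}\quad\text{for all }i\notin R .$$

In a fresh position, the earlier queries barely restrict what the adversary does on $R$.

**Lemma 6.2 (One stage).** *From a fresh position, the adversary can play $\lfloor\sqrt n/10^4\rfloor$ rounds while keeping $x,s\in[1/2,n]^n$, provided that $\dim X+\dim Y\le10^{-5}n$ throughout.*

The next two lemmas restore freshness at the end of a stage.

**Lemma 6.3 (Reciprocal witnesses).** *Let $(X,Y,x,s)$ be a position with $x,s\in[1/2,n]^n$ and $k:=\dim X+\dim Y\le10^{-5}n$. For every $\rho^0\in[\frac1{4n},4n]^n$ there is $\rho\in[n^{-5},n^5]^n$ such that $\rho\perp Y$, $1/\rho\perp X$, and $\rho$ differs from $\rho^0$ in at most $k+1$ coordinates.*

**Lemma 6.4 (Restart).** *For a position as in Lemma 6.3, there is $\rho\in[n^{-5},n^5]^n$ such that $(X,Y,\rho,1/\rho)$ is a position, and it is fresh after rescaling by $D=\mathrm{diag}(\rho)$.*

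## 7 APPLICATION: EMPIRICAL RISK MINIMIZATION AND REGRESSION

Lee et al. (2019) and Qin et al. (2023) write ERM as $\min\{c^\top z:Az=b,\ z\in\prod_iK_i\}$, with low-dimensional compact convex sets $K_i$. We use its simplest case, the linear program

$$\mathrm{OPT}=\min\{c^\top z:\ Az=b,\ z\in[0,1]^n\}.\tag{1}$$

We assume that the program is feasible, that $A$ has orthonormal rows and that $\|c\|_\infty\le1$. A *$\delta$-solution* is a point $z\in[0,1]^n$ with $\|Az-b\|_2\le\delta$ and $c^\top z\le\mathrm{OPT}+\delta$.

**Theorem 7.1 (Informal version of Theorem D.1).** *For $d\le n/2$ and $\delta\le n^{-2}$, the deterministic query complexity of finding a $\delta$-solution is $\min\{d,\sqrt n\log(1/\delta)\}$, up to a factor $O(\log n)$.*

With exact products, the robust interior point method behind the solver of Qin et al. (2023) is deterministic and makes one projection query per iteration. By Theorem 7.1, no other deterministic choice of weights and vectors saves more than logarithmic factors, until it becomes cheaper to read all of $A$.

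**Corollary 7.2 (Separation).** *Let $d=\lfloor\sqrt n\rfloor$ and $\delta=n^{-2}$. A deterministic algorithm needs $\Omega(d)$ queries to find a $\delta$-solution. A randomized algorithm finds one with constant probability using $\widetilde O(\sqrt d)$ queries.*

**Theorem 7.3 (Informal version of Theorem D.2).** *For $p\in[1,\infty]\setminus\{2\}$ and $d\le n/2$, approximating $\min\{\|z\|_p:Az=b\}$ within a factor of $2$ takes $\Omega(\min\{d,n^{\theta(p)}\})$ deterministic queries.*

For each fixed $p$, deterministic algorithms with $\widetilde O(n^{\theta(p)})$ solves are known. See Adil et al. (2019) for $1<p<\infty$, and Chin et al. (2013) and Ene and Vladu (2019) for $p\in\{1,\infty\}$. Theorem 7.3 is therefore tight up to logarithmic factors.

## 8 LIMITATION

The lower bounds apply only to deterministic algorithms, so they do not cover methods whose queries depend on random sketches. Corollary 7.2 shows that this restriction cannot be dropped for all $d$. We do not determine the randomized complexity when $d=\Theta(n)$.

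The bounds count queries to a general real matrix. They are not lower bounds on running time. They also do not cover algorithms that use special structure of $A$, or that obtain all leverage scores in one step. Finally, a factor $\log n$ separates the two sides of Theorem 7.1, because each restart loses a polynomial factor in accuracy.

## 9 CONCLUSION

The exponent $1/2$ for linear programming and the exponents $\theta(p)$ for regression came from different algorithms with different analyses. All of them are optimal for deterministic methods built on linear system solves, and one mechanism explains why. Each query forces a primal and a dual witness to move by distances whose product is fixed. The exponent records how many such moves the geometry of the problem allows.

# Appendix

**Roadmap.** Sections A, B and C prove the lemmas of Sections 4, 5 and 6. Section D states and proves the main theorems.

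## A MISSING PROOFS FOR SECTION 4

### A.1 Reduction to the Game

*Proof of Lemma 4.3.* We play the opponent and use the game to answer the algorithm. Along with the position we maintain a linear isometry $J$ from $Y$ into $\mathbb R^d$. When the adversary enlarges $Y$, we extend $J$ to any isometry on the new $Y$. This is possible because $\dim Y\le2q<d$.

Call $A$ *consistent* if it has orthonormal rows, $X\subseteq\ker A$, $Y\subseteq\mathrm{row}(A)$, and $A$ agrees with $J$ on $Y$. A matrix that is consistent at the end was consistent at all earlier times. We spend one round per query and give an answer that is correct for every consistent matrix.

- **Query $P(w)h$.** Name $(w,h)$. After the adversary's move, $h=h_X+h_Y$ with $h_X\in W^{-1/2}X$ and $h_Y\in W^{1/2}Y$. The projection $P(w)$ has kernel $W^{-1/2}\ker A$ and image $W^{1/2}\mathrm{row}(A)$. So the answer is $h_Y$.
- **Query $Ah$.** Obtain $y=P(\mathbf 1)h\in Y$ as above, and answer $Jy$.
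- **Query $A^\top f$.** Let $f'$ be the component of $f$ orthogonal to $J(Y)$. If $f'\ne0$, choose a unit vector $y'$ orthogonal to $X$, $Y$ and $x$, which exists because $3q+1<n$. Add it to $Y$ and set $Jy'=f'/\|f'\|_2$. Now $f\in J(Y)$, and the answer is $J^{-1}f$. Complete the round by naming $(\mathbf 1,0)$.
- **Query $(AWA^\top)^{-1}f$.** Obtain $A^\top f$ as in the previous case, but complete the round by naming $(w,W^{-1/2}A^\top f)$. Since $AA^\top=I$, this gives
$$y=W^{-1/2}P(w)W^{-1/2}A^\top f=A^\top(AWA^\top)^{-1}f\in Y .$$
The answer is $Jy$.

At the end, $\dim Y+1\le d\le n-\dim X-1$. So there are $d$-dimensional subspaces $V_1$ and $V_2$ with

$$Y\subseteq V_1\subseteq(X+\mathbb Rx)^\perp,\qquad Y+\mathbb Rs\subseteq V_2\subseteq X^\perp .$$

Extend $J$ to an isometry from $V_i$ onto $\mathbb R^d$, and then by zero on $V_i^\perp$. The resulting matrices $A_1$ and $A_2$ are consistent, with $A_1x=0$ and $s\in\mathrm{row}(A_2)$. □

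### A.2 Answering One Query

*Proof of Lemma 4.4.* Let $\bar X=W^{-1/2}X$ and $\bar Y=W^{1/2}Y$. These subspaces are orthogonal. Let $F=(\bar X+\bar Y)^\perp$.

The vectors $W^{-1/2}x$ and $W^{-1/2}u$ lie in $\bar X\oplus F$. The vectors $W^{1/2}s$ and $W^{1/2}v$ lie in $\bar Y\oplus F$. Hence $\langle x',s'\rangle=\gamma$, and condition 1 gives

$$\langle x+u,s+v\rangle=\langle x'+u',s'+v'\rangle=\gamma .$$

Let $\bar w=\max_{i\in L}w_i$. Then

$$\|u'\|_2=\mathrm{dist}(W^{-1/2}u,\bar X)\ge\bar w^{-1/2}\,\mathrm{dist}(u_L,X_L),$$
$$\|v'\|_2=\mathrm{dist}(W^{1/2}v,\bar Y)\ge\bar w^{1/2}\,\mathrm{dist}(v_H,Y_H).$$

By condition 2, $\|u'\|_2\|v'\|_2\ge2\gamma$.

The vectors $x'+u'$ and $s'+v'$ are linearly independent, because $u'$ and $v'$ are nonzero and satisfy condition 1. Let $E$ be their span. Define a linear map $M:E\to F$ by

$$M(x'+u')=-x',\qquad M(s'+v')=s' .$$

For $e=\alpha(x'+u')+\beta(s'+v')$ we have

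$$\|e\|_2^2-\|Me\|_2^2=\alpha^2\|u'\|_2^2+\beta^2\|v'\|_2^2+4\alpha\beta\gamma\ge0 .$$

So $M$ is a contraction, and $M^*h'\in E$ has norm at most $\|h'\|_2$.

Since $x',u',v'$ are nonzero and pairwise orthogonal, $\dim F\ge3$. We can therefore add a vector of $F\cap E^\perp$ to $M^*h'$ and obtain $\xi\in F$ with

$$\|\xi\|_2=\|h'\|_2,\qquad\langle\xi,x'+u'\rangle=-\langle h',x'\rangle,\qquad\langle\xi,s'+v'\rangle=\langle h',s'\rangle .$$

Put $g_Y=(h'+\xi)/2$ and $g_X=(h'-\xi)/2$. Both lie in $F$. Since $h'$ is orthogonal to $u'$ and $v'$, the three identities give

$$g_X\perp g_Y,\qquad g_Y\perp x'+u',\qquad g_X\perp s'+v' .$$

Add $W^{1/2}g_X$ to $X$ and $W^{-1/2}g_Y$ to $Y$. The new subspaces are orthogonal. Moreover, $x+u$ is orthogonal to the new $Y$, and $s+v$ is orthogonal to the new $X$. Finally, $h-g_X-g_Y=h-h'\in\bar X+\bar Y$, so the new position determines $(w,h)$. □

## B MISSING PROOFS FOR SECTION 5

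### B.1 Flat Corrections

*Proof of Lemma 5.2.* Fix $\epsilon>0$. For $\mu\in(0,1]^T$ let $G=\epsilon I+\sum_i\mu_iz_iz_i^\top$. Choose $\mu$ to maximize

$$\lambda\sum_i\log\mu_i-\log\det G .$$

The maximum is attained, because this function tends to $-\infty$ when any $\mu_i$ tends to $0$.

Let $\sigma_i=\mu_iz_i^\top G^{-1}z_i$. The partial derivative in $\mu_i$ is $(\lambda-\sigma_i)/\mu_i$. So $\sigma_i\le\lambda$ for all $i$, with equality whenever $\mu_i<1$. Since $\sum_i\sigma_i\le k$, at most $k/\lambda$ indices have $\mu_i<1$.

For $j$ with $\mu_j=1$, set $\zeta_i=\mu_iz_i^\top G^{-1}z_j$. By Cauchy–Schwarz, $|\zeta_i|\le\sqrt{\sigma_i\sigma_j}\le\lambda$. Since $\mu_i^2\le\mu_i$,

$$\|\zeta\|_2^2\le z_j^\top G^{-1}(G-\epsilon I)G^{-1}z_j\le\sigma_j\le\lambda .$$

Also $\sum_i\zeta_iz_i=z_j-\epsilon G^{-1}z_j$, and $\|\epsilon G^{-1}z_j\|_2^2\le\epsilon\sigma_j\le\epsilon\lambda$.

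Let $\epsilon\to0$ along a sequence on which the set $\{j:\mu_j=1\}$ is constant and the corresponding vectors $\zeta$ converge. The limits have the required properties. □

### B.2 The Sparse Walk

*Proof of Lemma 5.3.* Put $\lambda=60m/r$, so that $\lambda\le1/16$. Let $\tau$ be the sum of the vectors $\zeta$ chosen so far. We maintain, after $t$ rounds,

$$\|\tau\|_2^2\le3\lambda t,\qquad\|\tau\|_\infty\le2\lambda .$$

In the next round, let $T'=\{i\in T:|\tau_i|\le\lambda\}$. By the first bound, $|T\setminus T'|\le3m/\lambda=r/20$.

Add orthogonality to $\tau$ to the given conditions. On $\mathbb R^{T'}$, all the conditions together take the form $\sum_ia_iz_i=0$ with $z_i\in\mathbb R^{m+1}$. We exclude the following indices of $T'$:

- the exceptions of Lemma 5.2, of which there are at most $(m+1)/\lambda\le r/30$;
- the indices used earlier, of which there are at most $r/1000$;
- the indices $j$ for which the projection of $e_j$ onto $N$ has squared norm above $1/4$, of which there are at most $4\dim N\le r/50$.

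Since $|T|\ge r/3$, some $j\in T'$ remains. Take $\zeta\in\mathbb R^{T'}$ from Lemma 5.2. The step $e_j-\zeta$ satisfies all the conditions, and its distance from $N$ is at least $\sqrt3/2-\sqrt\lambda\ge1/2$.

Orthogonality to $\tau$ gives $\langle\zeta,\tau\rangle=\tau_j\le\lambda$. Hence $\|\tau+\zeta\|_2^2\le\|\tau\|_2^2+3\lambda$. Only coordinates with $|\tau_i|\le\lambda$ change, and each changes by at most $\lambda$. So both bounds are preserved. □

### B.3 The Dense Walk

*Proof of Lemma 5.4.* Let $\tau$ be the sum of the steps so far. We maintain $\|\tau\|_2^2\le tr/m$ and $\|\tau\|_\infty\le5$ after $t$ rounds.

Let $T'=\{i\in T:|\tau_i|\le4\}$, so that $|T'|\ge r/3-r/16$. Consider the vectors $a\in\mathbb R^{T'}$ that satisfy the given conditions, are orthogonal to $\tau$, and have $\|a\|_\infty\le m^{-1/2}$. They form a nonempty polytope, and we take a vertex as the step.

At a vertex, at least $|T'|-m-1\ge r/4$ coordinates have absolute value $m^{-1/2}$. So $r/(4m)\le\|a\|_2^2\le r/m$. Orthogonality to $\tau$ preserves the first bound, and the choice of $T'$ preserves the second. □

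## C MISSING PROOFS FOR SECTION 6

### C.1 One Stage

*Proof of Lemma 6.2.* Let $t=\lfloor\sqrt n/10^4\rfloor$ and $m=2t+4$, so that $m\le\sqrt n/3000$. We run two sparse $(R,m)$-walks, one for each witness.

Given $(w,h)$, let $L$ consist of the $\lfloor|R|/2\rfloor$ coordinates of $R$ with the smallest weights, and let $H=R\setminus L$. The first walk chooses a step $a\in\mathbb R^L$ with $N=X_L$. The second then chooses a step $\tilde a\in\mathbb R^H$ with $N=Y_H$. Both subspaces have dimension at most $10^{-5}n\le|R|/200$. We set

$$u=3\sqrt n\,\mathcal L_xa,\qquad v=3\sqrt n\,\mathcal L_s\tilde a .$$

The conditions given to the walks are $u\perp Y$, $v\perp X$ and condition 1 of Lemma 4.4. The maps $\mathcal L_x$ and $\mathcal L_s$ already ensure orthogonality to the subspaces as they were at the start of the stage. Each subspace has since grown by at most $2t$ dimensions, so each walk receives at most $m$ conditions.

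We have $u_L=3\sqrt n\,a$ and $v_H=3\sqrt n\,\tilde a$. The product of the two distances in condition 2 is therefore at least $9n/4\ge2n=2\gamma$. So Lemma 4.4 applies in every round.

It remains to bound the witnesses. On $R$, the total change in a witness is a sum of at most $t$ positive spikes of height $3\sqrt n$ at distinct coordinates, plus a vector of $\ell_\infty$ norm at most

$$3\sqrt n\cdot\frac{120m}{n/2}\le\frac14 .$$

This change has $\ell_1$ norm at most $3\sqrt n\,t+n/4\le n$. By Definition 6.1, each coordinate outside $R$ then changes by at most $1/4$. All entries stay in $[3/4,\ 3\sqrt n+5/4]\subseteq[1/2,n]$. □

### C.2 Reciprocal Witnesses

*Proof of Lemma 6.3.* If $k=0$, take $\rho=\rho^0$. Otherwise we construct a continuous family of candidates $\rho(\eta,\xi)$, indexed by $(\eta,\xi)\in Y\times X$, and apply Lemma 3.3.

**Step 1: the positive parts of $\eta$ and $\xi$ must differ.** Let $\epsilon=\|\eta^+-\xi^+\|_\infty$. We claim that

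$$\|\eta\|_1+\|\xi\|_1\le30n^3\epsilon .\tag{2}$$

Let $g_i=\max\{\eta_i^+,\xi_i^+\}$. Since $\eta\perp x$ and $x\in[1/2,n]^n$, we have $\|\eta^-\|_1\le2n\|\eta^+\|_1\le2n\|g\|_1$. In the same way, $\xi\perp s$ gives $\|\xi^-\|_1\le2n\|g\|_1$.

If $\xi_i<0$ then $\eta_i^+\le\epsilon$, and if $\eta_i<0$ then $\xi_i^+\le\epsilon$. Therefore

$$\eta_i\xi_i\ge\eta_i^+\xi_i^+-\eta_i^+\xi_i^--\eta_i^-\xi_i^+\ge g_i(g_i-\epsilon)-\epsilon(\xi_i^-+\eta_i^-).$$

Summing over $i$ and using $\eta\perp\xi$ gives $0\ge\|g\|_1^2/n-5n\epsilon\|g\|_1$. So $\|g\|_1\le5n^2\epsilon$. Since $\|\eta\|_1+\|\xi\|_1\le6n\|g\|_1$, this proves (2).

**Step 2: a continuous choice of few coordinates.** The map $(\eta,\xi)\mapsto\eta^+-\xi^+$ is piecewise linear, so its image lies in finitely many subspaces of dimension at most $k$. The vectors in which some $k+2$ coordinates have the same absolute value lie in finitely many subspaces of codimension $k+1$. The sum of a subspace of the first kind and one of the second kind is a proper subspace of $\mathbb R^n$.

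Fix $\alpha\in[-1,1]^n$ outside all these sums, and put

$$z=\eta^+-\xi^++\alpha .$$

For every $(\eta,\xi)$, no $k+2$ coordinates of $z$ have the same absolute value. Hence the $(k+2)$-th largest absolute value, which we call $z_*$, is strictly smaller than $\|z\|_\infty$. Define

$$\psi_i=\mathrm{sign}(z_i)\cdot\frac{(|z_i|-z_*)^+}{\|z\|_\infty-z_*}\cdot\min\{1,(|z_i|-1)^+\} .$$

The vector $\psi\in[-1,1]^n$ depends continuously on $(\eta,\xi)$ and has at most $k+1$ nonzero entries.

If $\psi_i>0$, then $z_i>1$, and so $\eta_i\ge z_i-1>0$. Likewise, if $\psi_i<0$, then $\xi_i\ge|z_i|-1>0$. Suppose that $\epsilon\ge4$. Then $\|z\|_\infty\ge\epsilon-1\ge3$, so $|\psi_i|=1$ at a coordinate where $|z_i|$ is largest. Consequently

$$\sum_i(\psi_i^+\eta_i+\psi_i^-\xi_i)\ge\epsilon-2\ge\epsilon/2\qquad\text{whenever }\epsilon\ge4 .\tag{3}$$

**Step 3: the fixed point.** Let $\Lambda=n^5/2$, and define

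$$\rho_i=\begin{cases}\rho_i^0+\Lambda\psi_i&\text{if }\psi_i\ge0,\\ \big(1/\rho_i^0+\Lambda|\psi_i|\big)^{-1}&\text{if }\psi_i\le0 .\end{cases}$$

This vector is continuous in $(\eta,\xi)$, lies in $[n^{-5},n^5]^n$, and differs from $\rho^0$ in at most $k+1$ coordinates. Both $\rho_i-\Lambda\psi_i^+$ and $1/\rho_i-\Lambda\psi_i^-$ lie in $(0,4n]$.

Let $\Pi_Y$ and $\Pi_X$ be the orthogonal projections onto $Y$ and $X$. Define a map from $Y\times X$ to itself by

$$\Phi(\eta,\xi)=\big(\Pi_Y\rho,\ \Pi_X(1/\rho)\big).$$

On the sphere of radius $120n^3$, inequality (2) gives $\epsilon\ge4$. There, by (2) and (3),

$$\langle\Phi(\eta,\xi),(\eta,\xi)\rangle=\langle\rho,\eta\rangle+\langle1/\rho,\xi\rangle\ge\frac{\Lambda\epsilon}{2}-4n\cdot30n^3\epsilon>0$$

for $n>480$. By Lemma 3.3, $\Phi$ has a zero. At that point $\rho\perp Y$ and $1/\rho\perp X$. □

### C.3 Restart

*Proof of Lemma 6.4.* Let $y_1,\dots,y_n$ be the rows of a matrix whose columns form a basis of $Y$. Then $a\perp Y$ exactly when $\sum_ia_iy_i=0$. For $B\subseteq[n]$, define

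$$C_Y(B)=\Big\{j\in[n]:\ y_j=\sum_{i\in B}c_{ij}y_i\text{ for some }c_{ij}\in[-1,1]\Big\}.$$

Define $C_X(B)$ in the same way from $X$.

Assign each coordinate independently to $S_+$, $S_-$ or $S_0$, with probabilities $0.1$, $0.1$ and $0.8$. We claim that some outcome has the following three properties.

1. $|S_0|\ge3n/4$.
2. If $|B|\le k$ and $|[n]\setminus C_Y(B)|\ge n/10$, then $|S_+\setminus C_Y(B)|\ge n/200$.
3. If $|B|\le k$ and $|[n]\setminus C_X(B)|\ge n/10$, then $|S_-\setminus C_X(B)|\ge n/200$.

By Lemma 3.2, property 1 fails with probability $e^{-\Omega(n)}$. For a fixed $B$, each of the other two fails with probability at most $e^{-n/800}$. Since $k\le10^{-5}n$, there are at most $(10^5e)^{10^{-5}n}\le e^{n/1000}$ sets $B$. A union bound proves the claim.

Let $\rho^0$ equal $4n$ on $S_+$, $1/(4n)$ on $S_-$, and $1$ on $S_0$. Take $\rho$ from Lemma 6.3, and let $E$ be the set of coordinates where $\rho\ne\rho^0$. Then $|E|\le k+1<n/200$.

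By Lemma 3.4, there is $B_+\subseteq S_+\setminus E$ with $|B_+|\le k$ and $S_+\setminus E\subseteq C_Y(B_+)$. Thus $|S_+\setminus C_Y(B_+)|<n/200$, and property 2 shows that $C_Y(B_+)$ misses fewer than $n/10$ coordinates. In the same way we obtain $B_-\subseteq S_-\setminus E$ such that $C_X(B_-)$ misses fewer than $n/10$ coordinates. Put

$$R=\big(S_0\cap C_Y(B_+)\cap C_X(B_-)\big)\setminus E .$$

Then $|R|\ge3n/4-n/5-n/200\ge n/2$.

For $j\in R$, the vector $e_j-\sum_{i\in B_+}c_{ij}e_i$ is orthogonal to $Y$. We have $\rho=1$ on $R$ and $\rho=4n$ on $B_+$. So, with $D=\mathrm{diag}(\rho)$, the vector

$$\mathcal L_xe_j:=e_j-\frac1{4n}\sum_{i\in B_+}c_{ij}e_i$$

is orthogonal to $DY$. Its linear extension satisfies Definition 6.1. Since $1/\rho=4n$ on $B_-$, the same construction gives $\mathcal L_s$ with values orthogonal to $D^{-1}X$. Both rescaled witnesses equal $\mathbf 1$. □

## D LOWER BOUNDS FOR ERM AND REGRESSION

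### D.1 Linear Programming and ERM

**Theorem D.1 (Formal version of Theorem 7.1).** *Let $n$ be larger than a suitable absolute constant, let $1\le d\le n/2$, and let $0<\delta\le n^{-2}$. Every deterministic algorithm that finds a $\delta$-solution of (1) makes more than*

$$10^{-6}\min\Big\{d,\ \frac{\sqrt n\,\log(1/\delta)}{\log n}\Big\}$$

*queries on some instance, even when $b=0$ and $c=-\mathbf 1$. Conversely, $O(\min\{d,\sqrt n\log(1/\delta)\})$ deterministic queries suffice for every instance of (1).*

*Proof.* **Lower bound.** Suppose that the algorithm always makes at most $q$ queries, where $q$ is at most the displayed quantity. Let $\ell=\log(1/\delta)/\log n\ge2$ and $K=\lfloor(\ell+8)/10\rfloor$. Then $K\ge\ell/12$ and $\delta\le n^{8-10K}$. It follows that

$$q\le K\lfloor\sqrt n/10^4\rfloor,\qquad2q<d,\qquad3q\le10^{-5}n .$$

The adversary starts from $X=Y=\{0\}$ and $x=s=\mathbf 1$. This position is fresh, with $R=[n]$ and identity maps. It plays at most $K$ stages by Lemma 6.2, and it applies Lemma 6.4 and Remark 4.5 between consecutive stages. This covers $q$ rounds.

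In the last coordinates used, the final witnesses lie in $[1/2,n]^n$. There were at most $K-1$ rescalings, each with entries in $[n^{-5},n^5]$. So in the original coordinates $x$ and $s$ are positive, and

$$\frac{\max_is_i}{\min_is_i}\le2n\cdot n^{10(K-1)} .$$

Take $A_1$ and $A_2$ from Lemma 4.3. The algorithm returns the same point $z\in[0,1]^n$ on both.

For $A_1$, the point $x/\|x\|_\infty$ is feasible, so $\mathrm{OPT}\le-1$. Correctness on $A_1$ gives $\|z\|_1\ge1-\delta$.

For $A_2$, we have $s=A_2^\top A_2s$ and $\|A_2z\|_2\le\delta$. Therefore

$$\min_is_i\cdot\|z\|_1\le\langle s,z\rangle=\langle A_2s,A_2z\rangle\le\sqrt n\,\max_is_i\cdot\delta .$$

This gives $\|z\|_1\le2n^{10K-8.5}\delta\le2/\sqrt n$, a contradiction.

**Upper bound.** The $d$ queries $A^\top e_i$ reveal $A$. For the other bound, let $a=b-A\mathbf 1/2$ and $\epsilon=\delta/n^2$. Feasibility of (1) gives $\|a\|_2\le\sqrt n/2$. Consider the standard auxiliary program

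$$\min\{\epsilon c^\top z+t:\ Az+ta=b,\ z\in[0,1]^n,\ t\in[0,2]\}.\tag{4}$$

Its analytic center is $(\mathbf 1/2,1)$, and its value is at most $\epsilon\,\mathrm{OPT}$. A feasible point within $\epsilon\delta$ of the optimum has $c^\top z\le\mathrm{OPT}+\delta$ and $t\le2n\epsilon$. So it yields a $\delta$-solution of (1).

Short-step path following from the analytic center finds such a point in $O(\sqrt n\log(n/\delta))$ Newton steps (Renegar, 1988; Nesterov and Nemirovskii, 1994). This is $O(\sqrt n\log(1/\delta))$ because $\delta\le n^{-2}$. Each step needs $O(1)$ products with $A$ and $A^\top$, and one solve in a matrix $AWA^\top+w_0aa^\top$ with $w_0>0$. By the Sherman–Morrison formula, that solve costs two queries. □

*Proof of Corollary 7.2.* The deterministic bound is Theorem D.1. For the randomized bound we use the main result of Lee and Sidford (2019). Their algorithm takes a linear program with $d$ equality constraints, interval bounds on the variables and an interior starting point. With constant probability it reaches additive error $\epsilon'$ using $\widetilde O(\sqrt d\log(U/\epsilon'))$ weighted solves and matrix-vector products. Here $U$ bounds the interval lengths, the costs, and the inverse distances from the starting point to the bounds. For program (4), $U=O(1)$ and $\epsilon'=\delta^2/n^2$. Each solve again costs two queries. □

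### D.2 Regression

**Theorem D.2 (Formal version of Theorem 7.3).** *Let $p\in[1,\infty]$ and $d\le n/2$, and write $\mathrm{OPT}_p=\min\{\|z\|_p:Az=b\}$. Suppose that a deterministic algorithm, for every $b$ and every $A$ with orthonormal rows, outputs a number in $[\mathrm{OPT}_p,\,2\,\mathrm{OPT}_p]$. Then on some instance it makes at least*

$$\min\{d/2,\ n^{\theta(p)}/60000\}-3$$

*queries.*

*Proof.* Let $p^*$ be the conjugate exponent of $p$, and let $\bar p=\max\{p,p^*\}$. Then

$$\theta(p)=\frac{1/2-1/\bar p}{3/2-1/\bar p}.$$

Put $m=\lfloor n^{\theta(p)}/20000\rfloor$. Suppose that the algorithm always makes fewer queries than claimed, and let $q$ be its maximum number of queries plus one. Then $2q<d$ and $3q+4\le m$.

Let $\gamma=\frac18\sqrt{n/m}$ and $x^0=\gamma e_1$. We use the extra query to obtain $b=Ax^0$, which we pass to the algorithm as its input. The adversary starts from the witnesses $x=x^0$ and $s=e_1$.

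It runs one dense and one sparse $([n],m)$-walk, the latter with $N=\{0\}$. If $p\ge2$, the dense walk supplies the increments $u$ and the sparse walk supplies the increments $v$. If $p<2$, the roles are exchanged.

In each round, let $L$ be the $\lfloor n/2\rfloor$ coordinates of smallest weight, and let $H$ be the rest. We require $u\in\mathbb R^L$ and $v\in\mathbb R^H$ to be orthogonal to $X+Y$ and to satisfy condition 1 of Lemma 4.4. These are at most $3q+4\le m$ conditions on each. Since $u\perp X_L$ and $v\perp Y_H$,

$$\mathrm{dist}(u_L,X_L)\cdot\mathrm{dist}(v_H,Y_H)=\|u\|_2\|v\|_2\ge\tfrac14\sqrt{n/m}=2\gamma .$$

So Lemma 4.4 applies in every round.

Write the final witnesses as $x=x^0+\Delta$ and $s$. The dense steps sum to a vector of $\ell_{\bar p}$ norm at most $5n^{1/\bar p}$. In the conjugate norm, the sparse steps sum to a vector of norm at most

$$m^{1-1/\bar p}+\frac{120m}{n}\,n^{1-1/\bar p}\le121\,m^{1-1/\bar p}.$$

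The initial vector $e_1$ adds at most $1$ to the norm of $s$. In either assignment of roles we obtain

$$\|\Delta\|_p\,\|s\|_{p^*}\le726\,n^{1/\bar p}m^{1-1/\bar p}\le\frac{726}{20000}\sqrt{\frac nm}<\frac\gamma3 .\tag{5}$$

The middle inequality uses $m^{3/2-1/\bar p}\le n^{1/2-1/\bar p}/20000$.

Take $A_1$ and $A_2$ from Lemma 4.3. They give the same $b$ and the same answers, so the algorithm outputs the same number on both.

Since $A_1(x^0+\Delta)=0$, the point $-\Delta$ is feasible for $A_1$. Hence $\mathrm{OPT}_p(A_1)\le\|\Delta\|_p$.

Since $s\in\mathrm{row}(A_2)$, every $z$ feasible for $A_2$ satisfies $\langle s,z\rangle=\langle s,x^0\rangle=\gamma-\langle s,\Delta\rangle$. By Hölder's inequality and (5),

$$\mathrm{OPT}_p(A_2)\ge\frac{\gamma}{\|s\|_{p^*}}-\|\Delta\|_p>2\|\Delta\|_p\ge2\,\mathrm{OPT}_p(A_1).$$

No single output is correct for both matrices. □
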